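# Lipschitz Constants of Shallow ReLU Networks Are Hard to Approximate in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan and Dimakis showed that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm approximates the Lipschitz constant of a ReLU network on $\mathbb R^d$ within $d^{1-c}$. Their construction and its later strengthenings use at least two hidden layers. We show that polynomial factors are out of reach for a single hidden layer of width $n$, even when $d$ is constant. Under randomized ETH, ratio $n^{1/2-\epsilon}$ requires time $n^{\Omega_\epsilon(d/\log d)}$. Under ETH, a ratio depending only on $d$ requires time $n^{\Omega(d)}$, and under Strong ETH the exponent is $d$. When the domain is a polytope given in the input, ratio $n^{1-\epsilon}$ is W[1]-hard in $d$, even for convex networks. This last exponent is optimal.

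## 1 Introduction

We study the cost of approximating the quantity

$$L^\alpha(f,\mathcal X)=\sup_{x\ne y\in\mathcal X}\frac{|f(x)-f(y)|}{\|x-y\|_\alpha},$$

where $f$ is a scalar-valued ReLU network, $\mathcal X\subseteq\mathbb R^d$ is open, and $1\le\alpha\le\infty$. An upper bound on it certifies robustness, and the certified radius shrinks in proportion to the looseness of the bound.

Jordan and Dimakis [15, Theorem 4] ruled out ratio $d^{1-c}$ in polynomial time for $\alpha\in\{1,\infty\}$, assuming ETH. Their networks have two hidden layers. At that depth, every multiplicative ratio is now known to be NP-hard, and also W[1]-hard with parameter $d$ [10, 11].

For one hidden layer, the known parameterized lower bounds concern exact computation or ratios close to one [6, 7, 10]. They are compatible with a 2-approximation that takes linear time in every fixed dimension. In fact, the global constant does have a fixed-parameter approximation scheme when the output weights are positive [10]. A second hidden layer creates a gap by thresholding the first. With one hidden layer, the gap has to come from elsewhere.

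We obtain the following results, for one hidden layer of width $n$ and every $\alpha$.

- On $\mathbb R^d$, or any fixed nonempty open subset, ratio $n^{1/2-\epsilon}$ requires time $n^{\Omega_\epsilon(d/\log d)}$ under randomized ETH.
- Under ETH, the ratio $d^{1-c}$ of [15] can be replaced by any function of $d$, and polynomial time by $n^{o(d)}$. Under Strong ETH, time $n^{d-\epsilon}$ does not suffice even for some ratio polynomial in $n$.
- Over polytopes, ratio $n^{1-\epsilon}$ is W[1]-hard in $d$, even if all output weights equal one. Ratio $O(n)$ is achievable in polynomial time.

## 2 Lipschitz Constants and Cosine Polynomials

We begin by fixing the computational problem. Let $\sigma(t)=\max(t,0)$, and fix any $\alpha\in[1,\infty]$.

**Definition 1.** A **shallow network** of width $n$ is a function $f(x)=\sum_{j=1}^n c_j\sigma(w_j^Tx+b_j)$ with rational parameters. Its encoding length is $|f|$. An algorithm has **ratio** $\rho$ if it returns $U$ with $L^\alpha(f,\mathcal X)\le U\le\rho L^\alpha(f,\mathcal X)$. A randomized algorithm must do so with probability at least $2/3$.

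As in [15], we call the hyperplanes $w_j^Tx+b_j=0$ the *kernels* of $f$. For convex $\mathcal X$, the constant $L^\alpha(f,\mathcal X)$ is the largest dual norm of $\nabla f$ at a point of $\mathcal X$ off the kernels.

**Definition 2.** A **cosine polynomial** with $S$ terms and degree at most $K$ is a function $F(x)=\sum_{j=1}^S a_j\cos(2\pi\theta_j^Tx)$, where $a_j\in\mathbb Q$, $\theta_j\in\mathbb Z^d$ and $\|\theta_j\|_\infty\le K$.

The next statement turns the supremum of such a function into a Lipschitz constant.

**Proposition 1.** *Fix $d$ and a nonempty open set $\mathcal X\subseteq\mathbb R^d$. Let $F$ be a cosine polynomial with $S$ terms, $b$-bit coefficients and degree at most $K$, for an integer $K\ge2$. In time $SK\cdot\mathrm{poly}(b,\log SK)$ one can construct a shallow network $f$ of width $O(SK)$ such that*

$$K\|F\|_\infty\le L^\alpha(f,\mathcal X)\le C_dK(\log K)^2\|F\|_\infty .$$

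There is no additive error here. The terms of our polynomials will cancel almost completely, and the proposition preserves this cancellation without spending neurons on accuracy.

## 3 Inapproximability in Fixed Dimension

In this section the dimension is a constant, and $\mathcal X$ is any fixed nonempty open subset of $\mathbb R^d$. The input is a shallow network. The complexity hypotheses are recalled in Appendix B.1.

**Theorem 1.** *Assume randomized ETH. For every $\epsilon\in(0,1/2)$ there is $c>0$ such that, for every sufficiently large fixed $d$, no randomized algorithm approximates $L^\alpha(f,\mathcal X)$ with ratio $n^{1/2-\epsilon}$ in time $O(|f|^{cd/\log d})$.*

**Creating the gap:** We turn a formula into a function of linearly many bits. It attains the value one if the formula is satisfiable. Otherwise it is bounded by a large inverse power of our bound on its Fourier $\ell_1$ norm. We pack the bits into the digits of $d$ real numbers and sample terms of the resulting cosine polynomial. The exponent $1/2$ comes from the sampling error.

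For a smaller polynomial ratio, the reduction can be made deterministic and the time bound tight.

**Theorem 2.**

*(a) Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $d$, there is $\gamma>0$ for which no deterministic algorithm has ratio $O(n^\gamma)$ and running time $O(|f|^{cd})$.*

*(b) Assume Strong ETH. For every $d\ge2$ and $\epsilon\in(0,1)$ there is $\gamma>0$ for which no deterministic algorithm has ratio $O(n^\gamma)$ and running time $O(|f|^{d-\epsilon})$.*

Fixing a large $d$ in part (a) gives a direct strengthening of the theorem of Jordan and Dimakis, under the same hypothesis.

**Corollary 1.** *Assume ETH, and let $\psi$ be any function. No deterministic algorithm approximates $L^\alpha(f,\mathbb R^d)$ for shallow networks with ratio $\psi(d)$ in time $\psi(d)|f|^{o(d)}$.*

**Tightness:** For $d\ge2$, the arrangement of kernels can be built with $O(n^d)$ arithmetic operations [9]. Updating the gradient between adjacent cells then yields $L^1(f,\mathbb R^d)$ and $L^\infty(f,\mathbb R^d)$ exactly. Our hard instances have parameters of $\mathrm{polylog}(n)$ bits, so this algorithm matches the exponent in part (b) on them.

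## 4 Inapproximability over Polytopes

The mixed-integer program of [15] takes a polytope as part of its input. In that setting we determine the best exponent of the ratio, under a weaker hypothesis. An instance $I$ now consists of a shallow network and a nonempty bounded set $\mathcal X$ given by strict rational linear inequalities.

**Theorem 3.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For every $\epsilon\in(0,1)$ and computable $\psi$, no deterministic algorithm approximates $L^\alpha(f,\mathcal X)$ with ratio $\psi(d)n^{1-\epsilon}$ in time $\psi(d)|I|^{O(1)}$, even if all output weights equal one. Unconditionally, ratio $O(n)$ is achievable in polynomial time for all shallow networks.*

The hard networks are convex, so their global constants admit the approximation scheme mentioned in the introduction. Restricting the domain takes the achievable ratio from $1+\epsilon$ to essentially $n$.

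## 5 Related Work

**Hardness of Lipschitz Estimation:** Virmaux and Scaman [22] proved NP-hardness of exact computation, and Jordan and Dimakis [15] proved inapproximability. The closest work to ours is by Froese, Grillo, Hertrich and Stargalla [10], who build on [11]. They prove parameterized hardness and $n^{\Omega(d)}$ lower bounds for exact computation with one hidden layer, and for approximation with at least two. Exact computation remains W[1]-hard for convex shallow networks under the Euclidean norm [6, 7]. Li, Liu and You [18] prove APX-hardness with one input and unbounded depth. Norm maximization over polytopes, a relative of the problem in Theorem 3, is shown W[1]-hard in [17].

**Techniques We Build On:** Encoding satisfiability by sparse polynomials on the circle goes back to Plaisted [19], and sampling Fourier terms is the Maurey–Barron argument [3]. The use of algebraic geometry codes to get a gap with linear length follows Bitansky, Harsha, Ishai, Rothblum and Wu [4]. Lemma 1 also uses distance amplification in the style of [1] and a variant of the tensor test of [2]. Its aim is analogous to the amortization in [20]. The polynomial in Lemma 2 is the standard small-error approximation of AND [5, 16]. Theorem 3 relies on results of Guruswami, Ren and Sandeep [13] and of Dvir and Lovett [8].

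## 6 Conclusion and Future Work

We showed that restricting both depth and dimension does not make Lipschitz constants easy to approximate. Over polytopes, the best fixed-parameter ratio has exponent one in the width. On $\mathbb R^d$ we place that exponent between $1/2$ and $1$, and its value remains open. It is also open whether Theorem 1 holds under deterministic ETH, or without the factor $\log d$. As in the hardness theorem of [15], our networks need not be in general position.

## 7 Broader Impact

These are worst-case results. They limit the guarantees that a fast Lipschitz-based certification tool can offer, but do not predict its accuracy on trained networks.

## References

[1] N. Alon, J. Bruck, J. Naor, M. Naor, R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inf. Theory*, 1992.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

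[3] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[4] N. Bitansky, P. Harsha, Y. Ishai, R. Rothblum, D. Wu. Dot-product proofs and their applications. *FOCS*, 2024.

[5] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[6] A. Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865.

[7] P. Dewasurendra, S. Jayawardhana. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150.

[8] Z. Dvir, S. Lovett. Subspace evasive sets. *STOC*, 2012. arXiv:1110.5696.

[9] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 1986.

[10] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. *ICLR*, 2026. Extended version: arXiv:2509.22849.

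[11] V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. *COLT*, 2025.

[12] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.

[13] V. Guruswami, X. Ren, S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. *CCC*, 2024. arXiv:2310.16344.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[15] M. Jordan, A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.

[16] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

[17] C. Knauer, S. König, D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.*, 2015.

[18] X. Li, K. Liu, K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

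[19] D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theor. Comput. Sci.*, 1984.

[20] A. Samorodnitsky, L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. *STOC*, 2000.

[21] K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory*, 2001.

[22] A. Virmaux, K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.

# Appendix

## A Analytical Proofs

### A.1 Preliminaries

We use four classical facts.

- **Bernstein's inequality:** A cosine polynomial of degree at most $K$ satisfies $\|\partial_iF\|_\infty\le2\pi K\|F\|_\infty$.
- **De la Vallée Poussin kernel:** For each integer $M\ge1$ there is a kernel on $\mathbb R/\mathbb Z$ of $L^1$ norm at most $3$ whose Fourier coefficients are $1$ for $|j|\le M$ and $0$ for $|j|\ge2M$.
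- **Intervals:** The indicator of an interval in $\mathbb Z/q\mathbb Z$ has Fourier coefficients of total absolute value $O(\log 2q)$.
- **Triangle wave:** The function $\tau(t)=\mathrm{dist}(t,\mathbb Z)$ has the expansion
$$\tau(t)=\frac14-\frac2{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos2\pi jt}{j^2}.$$

### A.2 Proof of Proposition 1

The set $\mathcal X$ contains a rational cube $x_0+(0,\varrho)^d$. Replacing $f$ by $\varrho f((x-x_0)/\varrho)$ at the end, it suffices to prove the lower bound on $(0,1)^d$ and the upper bound on $\mathbb R^d$.

**Construction:** Put

$$G(x)=F(x)\cos(16\pi Kx_1)=\sum_\omega b_\omega\cos(2\pi\omega^Tx).$$

There are at most $2S$ frequencies $\omega=8Ke_1\pm\theta_j$. They satisfy $7K\le\omega_1\le9K$ and $\|\omega\|_\infty\le9K$.

Let $T=9dK$, and let $\varphi$ equal $\tau$ on $[-T,T]$ and zero elsewhere. Then

$$\varphi(t)=\sigma(t+T)+\sum_{|j|<2T}2(-1)^j\sigma(t-j/2)+\sigma(t-T).$$

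The network is $f(x)=\sum_\omega b_\omega\varphi(\omega^Tx)$, of width at most $2S(4T+1)$.

**Lower bound:** Let $L=L^\alpha(f,(0,1)^d)$. On $[0,1]^d$, the network agrees with the continuous periodic function $\bar f(x)=\sum_\omega b_\omega\tau(\omega^Tx)$. Hence $\bar f$ is everywhere $L$-Lipschitz in $x_1$.

Convolve $\bar f$ in $x_1$ with the de la Vallée Poussin kernel for $M=9K$. Harmonics with $j\ge3$ have $j\omega_1\ge21K$ and disappear. What remains is a constant minus $2G/\pi^2$, so

$$\frac2{\pi^2}\|\partial_1G\|_\infty\le3L.$$

Take a maximizer of $|F|$ and move its first coordinate by at most $1/(32K)$ to a zero of $\cos(16\pi Kx_1)$. By Bernstein's inequality, $|F|\ge(1-\pi/16)\|F\|_\infty\ge\|F\|_\infty/2$ at the new point. There $|\partial_1G|=16\pi K|F|\ge8\pi K\|F\|_\infty$. This gives $L\ge\frac{16}{3\pi}K\|F\|_\infty\ge K\|F\|_\infty$.

**Upper bound:** The gradient is constant on each open cell of the arrangement of kernels. We first find a point of small denominator in a given cell.

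The cell is defined by inequalities $\pm(2\omega^Tx-j)>0$ with $|j|\le2T$. So the system

$$\pm(2\omega^Tu-jQ)\ge1,\qquad Q\ge1$$

in the $d+1$ unknowns $(u,Q)$ is feasible. Apply Cramer's rule on a minimal face and clear denominators. This gives an integer solution with entries of size $K^{O_d(1)}$, and $x=u/Q$ lies in the cell.

Let $H=K^{O_d(1)}$ be an integer bounding $TQ$ and all $|\omega^Tu|$. For integers $|a|\le H$ define

$$\chi(a)=\operatorname{sgn}\big(\sin(2\pi a/Q)\big)\cdot\mathbf 1[\,|a|<TQ\,].$$

Then $\varphi'(\omega^Tx)=\chi(\omega^Tu)$ for every $\omega$.

The first factor of $\chi$ is a difference of two interval indicators modulo $Q$. The second is an interval indicator modulo $2H+1$. Multiply their Fourier expansions and use that $\chi$ is real and odd. We obtain finitely many real numbers $\lambda$ and $s_\lambda$ with

$$\chi(a)=\sum_\lambda s_\lambda\sin(2\pi\lambda a/Q)\quad(|a|\le H),\qquad\sum_\lambda|s_\lambda|=O_d(\log^2K).$$

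Consequently,

$$\partial_if(x)=\sum_\lambda s_\lambda\sum_\omega b_\omega\omega_i\sin(2\pi\lambda\omega^Tx)=-\frac1{2\pi}\sum_\lambda s_\lambda\,(\partial_iG)(\lambda x).$$

Bernstein's inequality gives $\|\partial_iG\|_\infty\le18\pi K\|F\|_\infty$. Thus $\|\nabla f(x)\|_1=O_d(K\log^2K)\|F\|_\infty$. The $\ell_1$ norm dominates the dual norm for every $\alpha$, which finishes the proof. ∎

## B Complexity Results

### B.1 Preliminaries

**Hypotheses:** By the sparsification lemma [14], we may use the hypotheses in the following forms.

- *ETH:* For some $c_0>0$ and integer $\Delta\ge1$, 3SAT with $N$ variables and $\Delta N$ clauses has no deterministic $O(2^{c_0N})$-time algorithm.
- *Randomized ETH:* For some $c_0>0$, 3SAT with $m$ clauses has no bounded-error $O(2^{c_0m})$-time algorithm.
- *Strong ETH:* For each $\epsilon'>0$ there are integers $k,\Delta\ge1$ such that $k$SAT with $N$ variables and $\Delta N$ clauses has no deterministic $O(2^{(1-\epsilon')N})$-time algorithm.

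**Fourier expansions:** For $g:\mathbb F_2^M\to\mathbb R$, write $g(v)=\sum_\xi\hat g(\xi)(-1)^{\xi\cdot v}$ and $\|g\|_A=\sum_\xi|\hat g(\xi)|$. This norm is submultiplicative. The indicator of an affine subspace $v_0+V_0$ equals $\mathbb E_{\xi\in V_0^\perp}(-1)^{\xi\cdot(v-v_0)}$, so it has norm one.

The multilinear extension of $g$ is

$$\tilde g(z)=\sum_\xi\hat g(\xi)\prod_{i:\xi_i=1}z_i=\sum_vg(v)\prod_i\frac{1+(-1)^{v_i}z_i}2.$$

For $z\in[-1,1]^M$ the last sum is a convex combination. Hence, if $g\ge0$, then for every $v$,

$$0\le g(v)\prod_i\frac{1+(-1)^{v_i}z_i}2\le\tilde g(z)\le\max g.\tag{1}$$

**Codes:** Let $q=256$, and let $*$ be the coordinatewise product. For every $k$, one can construct in polynomial time a linear code $\mathcal C\subseteq\mathbb F_q^l$ with dimension at least $k$ and length $l=O(k)$, such that every nonzero word of $\mathcal C^2=\mathrm{span}\{a*b:a,b\in\mathcal C\}$ has weight at least $l/2$.

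Indeed, the $i$th curve of the Garcia–Stichtenoth tower [12] has genus at most $16^i$, and at least $l=15\cdot16^i$ rational points besides its point $P_\infty$. Evaluate the Riemann–Roch space $\mathcal L((l/4)P_\infty)$ at $l$ of these points. The dimension is at least $l/4-l/15$. Products lie in $\mathcal L((l/2)P_\infty)$, whose nonzero elements have at most $l/2$ zeros. Generator matrices are computable in polynomial time [21].

### B.2 Proof of Theorem 1

We first build a test whose error decays like $2^{-r^2}$ while its Fourier norm grows only like $2^{O(r)}$.

**Lemma 1.** *Fix an integer $r\ge1$. Given a 3CNF formula with $m$ clauses, a randomized polynomial-time algorithm outputs an affine subspace $V\subseteq\mathbb F_2^M$ (possibly empty) and the Fourier expansion of a function $h:\mathbb F_2^M\to\mathbb Q$. Here $m\le M=O_r(m)$ and $\|h\|_A\le2^{9r}$. Moreover:*

- *If the formula is satisfiable, then $h(v)=1$ for some $v\in V$.*
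- *If it is not, then with probability at least $1-2^{-m}$ we have $|h|\le2^{-r^2}$ on all of $V$.*

*Proof.* **Quadratic equations:** Over $\mathbb F_q$, impose $y_i^2=y_i$ for each variable occurring in the formula. For each clause, introduce an unknown $y'$ and impose $\lambda_1\lambda_2=y'$ and $y'\lambda_3=0$. Here the affine form $\lambda_j$ vanishes exactly when the $j$th literal is true.

This gives $k$ equations, with $m\le k\le5m$, each of the form $a_ib_i=c_i$ for affine forms $a_i,b_i,c_i$. Let $U\subseteq(\mathbb F_q^k)^3$ be the affine space of joint values of these forms. The formula is satisfiable if and only if $U$ contains a triple with $c=a*b$.

**Encoding:** Take the code of Section B.1, with coordinates ordered so that it projects onto the first $k$ of them. Put $\eta=2^{-r^2-1}$ and $w=3/\eta$. Choose independent uniform tuples $I_1,\dots,I_l\in[l]^w$.

By a union bound, except with probability $2^l\cdot2^l\cdot2^{-w\eta l}=2^{-l}$,

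$$\text{every set of at most $l/2$ coordinates contains fewer than $\eta l$ of the tuples.}\tag{2}$$

Let $V$ consist of all $(a,b,c,Y_1,\dots,Y_l)$ such that:

- $a,b\in\mathcal C$ and $c\in\mathcal C^2$;
- the first $k$ coordinates of $a,b,c$ form a triple in $U$;
- $Y_j\in\mathbb F_q^{w\times w}$ has diagonal $c_{I_j}$.

Identifying $\mathbb F_q$ with $\mathbb F_2^8$ makes $V$ an affine subspace of $\mathbb F_2^M$, with $m\le M=O_r(m)$.

Put $E_j=Y_j-a_{I_j}b_{I_j}^T$. In the satisfiable case, extend $a,b$ to codewords and take $c=a*b$ and $Y_j=a_{I_j}b_{I_j}^T$. This is a point of $V$ where every $E_j$ vanishes.

In the unsatisfiable case, $c-a*b$ is a nonzero word of $\mathcal C^2$ at every point of $V$. It therefore has at most $l/2$ zeros. Its restriction to $I_j$ is the diagonal of $E_j$, so (2) implies that fewer than $\eta l$ of the $E_j$ vanish.

**The test:** On the whole space $\mathbb F_2^M$ define

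$$\pi_j=q^{-\operatorname{rank}E_j}=\mathbb E_{y\in\mathbb F_q^w}\sum_{\lambda\in\mathbb F_q}\mathbf 1\big[b_{I_j}^Ty=\lambda,\ Y_jy=\lambda a_{I_j}\big].$$

The equality holds because both sides are the probability that $E_jy=0$. For fixed $y$ and $\lambda$ the conditions are affine, so $\|\pi_j\|_A\le q$. Set

$$u_j=\prod_{i=1}^r\frac{\pi_j-q^{-i}}{1-q^{-i}},\qquad h=\frac1l\sum_{j=1}^lu_j.$$

Then $\|h\|_A\le(2q)^r=2^{9r}$. Each $u_j$ depends on $O_r(1)$ bits, so its expansion can be computed directly.

If $E_j=0$, then $u_j=1$. If $1\le\operatorname{rank}E_j\le r$, then $u_j=0$. For larger rank,

$$|u_j|\le\prod_{i=1}^r\frac1{q^i-1}\le2^{-7r(r+1)/2}\le\eta.$$

Thus $h=1$ at the point built in the satisfiable case. In the unsatisfiable case, $|h|\le2\eta=2^{-r^2}$ on $V$. ∎

*Proof of Theorem 1.* Choose $r\ge2$ so large that $e=4r^2+36r+3$ satisfies $e(1/2-\epsilon)\le2r^2-2$. Fix $d\ge5$, and apply Lemma 1 to a formula with $m$ clauses, where $m$ is large. If $V$ is empty, reject. Otherwise add unused bits so that $M=ds$, and index the bits by $[d]\times[s]$. Put

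$$J=2d,\qquad t=\lceil s\log_2J\rceil,\qquad R=2^t,\qquad g=\mathbf 1_V\,h^{2t}\ge0.$$

**Packing the bits:** Define $F_0(x)=\tilde g(z(x))$, where $z_{ij}(x)=\cos(2\pi J^{j-1}x_i)$. This is a cosine polynomial of degree at most $\sum_{j\le s}J^{j-1}\le R$. In the unsatisfiable case, (1) gives $\|F_0\|_\infty\le R^{-2r^2}$, unless Lemma 1 fails.

In the satisfiable case, take $v$ with $g(v)=1$ and put $x_i=\frac12\sum_jv_{ij}J^{1-j}$. Since $J$ is even,

$$J^{j-1}x_i\equiv v_{ij}/2+\delta_{ij}\pmod1,\qquad0\le\delta_{ij}\le1/J.$$

The corresponding factor in (1) is $\cos^2(\pi\delta_{ij})\ge1-\pi^2/(4d^2)$. Therefore

$$F_0(x)\ge\Big(1-\frac{\pi^2}{4d}\Big)^s\ge2^{-s}\ge\frac1R.$$

**Sampling terms:** We never expand $F_0$. Drawing $\xi$ with probability proportional to $|\hat h(\xi)|$ expresses $h$ as $\|h\|_A$ times the expectation of a signed character. Multiply $2t$ independent draws and one draw for $\mathbf 1_V$. This gives

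$$g(v)=\Lambda\,\mathbb E\big[\pm(-1)^{\xi\cdot v}\big],\qquad\Lambda=\|h\|_A^{2t}\le R^{18r}.$$

The map $g\mapsto\tilde g$ is linear, and $\prod_i\cos a_i=\mathbb E\cos(\sum_i\pm a_i)$ for independent uniform signs. Hence

$$F_0(x)=\Lambda\,\mathbb E\big[\pm\cos(2\pi\theta^Tx)\big],$$

for a distribution with $\|\theta\|_\infty\le R$ that can be sampled in expected time $\mathrm{poly}(m)$.

Let $F$ be the average of $S=R^{4r^2+36r+1}$ independent samples of $\pm\Lambda\cos(2\pi\theta^Tx)$. At each fixed $x$, Hoeffding's inequality gives

$$\Pr\big[|F(x)-F_0(x)|>R^{-2r^2}\big]\le2\exp(-R/2).$$

By Bernstein's inequality, $\|F-F_0\|_\infty$ is at most twice the maximum of $|F-F_0|$ on the grid of mesh $1/(7dR)$. A union bound over its $(7dR)^d$ points in one period shows that $\|F-F_0\|_\infty\le2R^{-2r^2}$ with probability $1-o(1)$.

**The network:** Apply Proposition 1 with $K=R$. For large $m$, the width, the encoding length and the construction time are at most $R^e$. Cutting off the sampling at this time adds only $o(1)$ to the failure probability. With probability $1-o(1)$,

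$$L^\alpha(f,\mathcal X)\ge\tfrac12\ \text{ if the formula is satisfiable},\qquad L^\alpha(f,\mathcal X)=O_d\big(R^{1-2r^2}\log^2R\big)\ \text{ otherwise}.$$

Since $n^{1/2-\epsilon}\le R^{2r^2-2}$, an algorithm with that ratio separates the two cases. Its success probability can be raised by repetition.

Finally, $\log_2R\le C_rm(\log d)/d+O_d(1)$, with $C_r$ independent of $d$. Once $cd/\log d\ge1$, the entire procedure takes time

$$O\big(R^{ecd/\log d}\big)=O_d\big(2^{ecC_rm}\big).$$

For $c<c_0/(eC_r)$, this contradicts randomized ETH. ∎

### B.3 Proof of Theorem 2

The exact time exponent requires packing the variables with almost no overhead.

**Lemma 2.** *Fix positive integers $d,k,\Delta$ and a number $\zeta>0$. There is $\eta>0$ such that a $k$CNF formula with $N$ variables and $\Delta N$ clauses, for large $N$, can be mapped deterministically in time $2^{\zeta N}$ to a cosine polynomial $F$ on $\mathbb R^d$. It has at most $2^{\zeta N}$ terms, coefficients of $\mathrm{poly}(N)$ bits, and degree at most $2^{(1+\zeta)N/d}$. If the formula is satisfiable, $\|F\|_\infty\ge2^{-\eta N}$. Otherwise $\|F\|_\infty\le2^{-2\eta N}$.*

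*Proof.* Let $m=\Delta N$ and $\eta=\delta^3$, where $\delta>0$ is a small rational chosen last.

**A low-degree test:** Put $W=\lceil\delta^3m\rceil$ and $D=\lceil\delta m\rceil$. With $T_D$ the Chebyshev polynomial, let

$$p(j)=\prod_{i=1}^W\Big(1-\frac ji\Big)\cdot\frac{T_D(1+(W-j)/m)}{T_D(1+W/m)}.$$

Then $p(0)=1$ and $p(1)=\dots=p(W)=0$.

For integers $W<j\le m$, the product has absolute value at most $\binom mW$, and the numerator has absolute value at most one. The denominator is at least $\frac12(1+\sqrt{W/m})^D$. Therefore, for small $\delta$ and large $N$,

$$\log_2|p(j)|\le1+O\big(\delta^3\log(1/\delta)\big)m-\delta^{5/2}m\le-\eta N.$$

Let $g(v)=p(\text{number of clauses violated by }v)^2$. It equals one on satisfying assignments and lies in $[0,2^{-2\eta N}]$ elsewhere. Its extension $\tilde g$ has degree at most $2k(W+D)=O(\delta N)$.

**Reading bits:** Put $w=\lceil4/\zeta\rceil$ and $B=2^{w+2}$. To a $w$-bit integer $u$, with bits $u_1,\dots,u_w$, associate the interval $I_u=[2u/B,(2u+1)/B]$. These intervals are disjoint and lie in $[0,1/2]$, where $\cos2\pi t$ is injective.

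By Weierstrass's theorem there are rational polynomials $P_1,\dots,P_w$, depending only on $w$, that map $[-1,1]$ into itself and satisfy $(-1)^{u_l}P_l(\cos2\pi t)\ge1/2$ for $t\in I_u$.

The expected majority of $\rho$ independent signs of mean $z$ is a rational polynomial in $z$ of degree at most $\rho$. Apply it to $P_l(\cos2\pi t)$, for a suitable odd $\rho=O(\log(1/\eta))$. By Hoeffding's inequality we obtain cosine polynomials $\beta_l:\mathbb R\to[-1,1]$ of degree $O_w(\log(1/\delta))$ with

$$(-1)^{u_l}\beta_l(t)\ge1-\eta\qquad(t\in I_u).$$

**Packing:** Let $s=\lceil N/(dw)\rceil$, and label the variables by distinct triples $(i,j,l)\in[d]\times[s]\times[w]$. Define $F(x)=\tilde g(z(x))$, where $z_{ijl}(x)=\beta_l(B^{j-1}x_i)$. The bound for unsatisfiable formulas follows from (1).

Given a satisfying assignment, let $u^{ij}$ be the word formed by its bits labeled $(i,j,\cdot)$, padded with zeros. Put $x_i=\sum_j2u^{ij}B^{-j}$. Then $B^{j-1}x_i$ modulo one lies in $I_{u^{ij}}$. By (1),

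$$F(x)\ge(1-\eta/2)^N\ge2^{-\eta N}.$$

The degree of $F$ is $O_{w,\delta}(B^s)\le2^{(1+\zeta)N/d}$ for large $N$. There are $2^{O(\delta\log(1/\delta))N}$ multilinear monomials of degree $O(\delta N)$. After substitution, each expands into at most $O_w(\log(1/\delta))^{O(\delta N)}$ terms.

We compute $\tilde g$ by multiplying out modulo $z_i^2=1$, and then expand $F$. This takes time $2^{O(\delta\log(1/\delta))N}\mathrm{poly}(N)$ and uses numbers of $\mathrm{poly}(N)$ bits. The constant in the exponent is independent of $\delta$, so a small enough $\delta$ proves the lemma. ∎

*Proof of Theorem 2.* Let $d\ge2$ and $\zeta\le1/8$. Combine Lemma 2 with Proposition 1. For large $N$, both $|f|$ and the construction time are at most $2^{(1/d+2\zeta)N}\le2^N$.

The bounds on $L^\alpha(f,\mathcal X)$ in the two cases differ by a factor $\Omega(2^{\eta N}/N^2)$. For $\gamma=\eta/2$, an algorithm with ratio $O(n^\gamma)$ therefore decides satisfiability.

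For (a), take $\zeta=1/(4d)$, $c=c_0/2$ and $d\ge\max(2,1/c)$. The total time is $O(2^{3cN/2})$, contradicting ETH.

For (b), take $\zeta=\epsilon/(4d^2)$. Choose $k,\Delta$ from Strong ETH with $\epsilon'=\epsilon/(2d)$. We have $d-\epsilon\ge1$ and $(1/d+2\zeta)(d-\epsilon)\le1-\epsilon'$. The total time is thus $O(2^{(1-\epsilon')N})$, a contradiction. ∎

### B.4 Proof of Theorem 3

We use two known results.

**List satisfiability** [13, Theorems 2 and 14]. A binary constraint satisfaction problem (CSP) is *$r$-list satisfiable* if each variable can be given a list of at most $r$ values so that every constraint is satisfied by some pair from its two lists. For each fixed $r$, it is W[1]-hard to distinguish satisfiable instances from instances that are not $r$-list satisfiable. The parameter is the number of variables.

**Evasive sets** [8, Theorem 2.4, Claims 3.6 and 4.1]. Let $1\le r<\kappa<p$, with $p$ prime. Let $e_1,\dots,e_\kappa$ be distinct positive integers coprime to $p-1$. The set

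$$\Theta=\Big\{\theta\in\mathbb F_p^\kappa:\ \sum_{j=1}^\kappa j^i\theta_j^{e_j}=0\ \text{ for }1\le i\le\kappa-r\Big\}$$

has $p^r$ points and can be listed in polynomial time per point. It meets every subspace of dimension $\kappa-r$ in at most $(\max_je_j)^{\kappa-r}$ points.

**Parameters:** Let $r=\lceil4/\epsilon\rceil$. Take a CSP with $k\ge2$ variables and alphabet $[A]$. We may assume that each variable occurs in a constraint and that each constraint has a satisfying pair. Put

$$\kappa=kr,\qquad B=A^r,\qquad d=\kappa^2+\kappa+1.$$

Choose the least prime $p>\max(\kappa B,2\psi(d))$ with $(\kappa+\log_2p)^{2\kappa}\le p$. It is at most a computable function of $k$ times $A^r$.

Let the $e_j$ be the first $\kappa$ primes that do not divide $p-1$. They are at most $(\kappa+\log_2p)^2$. Regard $\Theta$ as a subset of $\{0,\dots,p-1\}^\kappa$. Reduction modulo $p$ does not increase the rank of a set of integer vectors. Hence

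$$\text{every real subspace of dimension at most $\kappa-r$ contains at most $p$ points of $\Theta$.}\tag{3}$$

**The polytope:** We work with points $z=(y,Y)\in\mathbb R^\kappa\times\mathbb R^{\kappa\times\kappa}$, with blocks $y_i\in\mathbb R^r$ and $Y_{ij}\in\mathbb R^{r\times r}$. Let $\phi(a)=(a,a^2,\dots,a^r)$. An assignment $(a_1,\dots,a_k)$ is encoded by $y_i=\phi(a_i)$ and $Y=yy^T$.

For $\theta\in\Theta$ and $v\in\{0,\dots,p^2-1\}$, define the affine function

$$\ell_{\theta,v}(z)=\theta^TY\theta-2v\,\theta^Ty+v^2.$$

Let $P$ be the polytope given by the following conditions.

1. All coordinates lie in $[0,B^2]$.
2. For each constraint on variables $i,j$, the tuple $(y_i,y_j,Y_{ii},Y_{jj})$ lies in the convex hull of the encodings of its satisfying pairs.
3. For all $\theta,v$, we have $|\theta^Ty-v|\le\ell_{\theta,v}(z)$ and $\|Y\theta-vy\|_\infty\le B\,\ell_{\theta,v}(z)$.

The hulls in condition 2 have dimension $O(r^2)$, so their inequalities can be computed in polynomial time.

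At the encoding of an assignment, $u=\theta^Ty-v$ is an integer, $\ell_{\theta,v}=u^2$, and $Y\theta-vy=uy$. Since $|u|\le u^2$, the encoding of every satisfying assignment belongs to $P$. If $P$ is empty, we reject.

**Claim B.1.** *If the CSP is not $r$-list satisfiable, then at each $z\in P$ at most $p$ of the values $\ell_{\theta,v}(z)$ are nonpositive.*

*Proof.* Put $E=Y-yy^T$, and suppose that every diagonal block $E_{ii}$ is singular. Choose $c_i\ne0$ in its kernel. The polynomial $Q_i(a)=c_i^T(\phi(a)-y_i)$ is nonzero and has at most $r$ roots.

For a constraint on $i,j$, condition 2 gives a distribution on its satisfying pairs under which

$$\mathbb E\,Q_i(a_i)^2=c_i^TE_{ii}c_i=0,$$

and likewise for $j$. The roots of the $Q_i$ in $[A]$ therefore list-satisfy the CSP, a contradiction. So some $E_{ii}$ is nonsingular, and $\operatorname{rank}E\ge r$.

If $\ell_{\theta,v}(z)\le0$, condition 3 gives $v=\theta^Ty$ and $E\theta=0$. By (3), this holds for at most $p$ pairs $(\theta,v)$. ∎

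**The network:** Write $P=\{z:Cz\le b\}$ with integer data. Let $H\ge1$ bound the absolute values of these data and of the coefficients of all $\ell_{\theta,v}$. Put $\mu=(dH)^{-d-2}$ and define

$$\mathcal X=\{(z,s):Cz<b+\mu\mathbf 1,\ 0<s<\mu^2\},\qquad f(z,s)=\sum_{\theta,v}\sigma\big(s-\mu\ell_{\theta,v}(z)\big).$$

The width is $n=p^{r+2}$, and the construction takes fixed-parameter time.

Suppose the CSP is satisfiable. Take the encoding of a solution and $s=\mu^2/2$. Since $0\le\theta^Ty<p^2$, exactly one neuron is active for each $\theta$, and the point lies on no kernel. There $\partial_sf=p^r$, so $L^\alpha(f,\mathcal X)\ge p^r$.

Suppose instead that the CSP is not $r$-list satisfiable. Fix a point of $\mathcal X$, and consider the system consisting of $Cz\le b$ and the inequalities $\ell_{\theta,v}\le0$ for the neurons active there. An active neuron has $\ell_{\theta,v}<\mu$, so the system becomes feasible when every right-hand side is increased by $\mu$.

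The system itself is then feasible. Otherwise Farkas' lemma gives nonnegative multipliers that derive $0\le-1$. A basic choice has at most $d$ nonzero multipliers, each at most $(dH)^d$ by Cramer's rule. Applied to the relaxed system, they would give

$$0\le-1+\mu d(dH)^d<0.$$

Claim B.1 now shows that at most $p$ neurons are active. Each has gradient of $\ell_1$ norm at most $1+\mu dH\le2$. Thus $L^\alpha(f,\mathcal X)\le2p$, and an algorithm with the stated ratio returns at most

$$2p\,\psi(d)\,p^{(r+2)(1-\epsilon)}<p^{r+4-\epsilon(r+2)}\le p^r.$$

It distinguishes the two cases, which proves the hardness statement.

**The matching algorithm:** Given any shallow network, group its neurons by kernel. Use linear programming to discard the kernels that miss $\mathcal X$. Crossing a remaining kernel $Z$ at a generic point changes the gradient by $\pm u_Z$, where $u_Z$ is a fixed signed sum of the vectors $c_jw_j$ in its group. Hence $\|u_Z\|_{\alpha^*}\le2L^\alpha(f,\mathcal X)$.

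Choose $x_0\in\mathcal X$ off the kernels and put

$$U=\|\nabla f(x_0)\|_{\alpha^*}+\sum_Z\|u_Z\|_{\alpha^*}.$$

A segment starting at $x_0$ crosses each kernel at most once. Therefore

$$L^\alpha(f,\mathcal X)\le U\le(2n+1)L^\alpha(f,\mathcal X).$$

Rounding the norms upward within a constant factor gives ratio $O(n)$ in polynomial time. ∎
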